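# One Voter at a Time: The Limits of Urn Processes for Collective Decision-Making

Claude

*Autonomous unpublished manuscript*

**Abstract.** An urn holds $N$ balls, each labeled with one of $d$ alternatives. In every round, a bounded number of balls are drawn, a random voter is consulted, and the drawn balls are relabeled. Brandl and Brandt showed that one such rule keeps the urn near a maximal lottery. We prove that for odd $d\ge3$, *every* such rule has long-run average distance $\Omega(N^{-1/3})$ from the maximal lottery on one of finitely many fixed profiles. Their process attains this rate, and a second voter per round improves the optimal rate to $N^{-1/2}$. The parity assumption cannot be dropped: for even $d$, a slow one-voter rule attains $O(N^{-1/2})$. The upper bounds hold for every profile with a unique maximal lottery, with constants depending on the profile. For odd $d$ and small $\delta,\tau$, neutral one-voter rules need $\Omega(\delta^{-3}\log\frac1\tau)$ balls to be $\delta$-close in all but a $\tau$ fraction of rounds, and $\Omega(\delta^{-4}\log\frac1\tau)$ rounds to get there.

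## 1 Introduction

A maximal lottery is a lottery over alternatives that no other lottery defeats in an expected majority comparison (Fishburn, 1984). Brandl and Brandt (2024) found a way to approximate it without collecting ballots. A random voter compares two balls from an urn and gives the loser the label of the winner. With a small probability $r$, a ball receives a random label instead. Their main theorem says that for small $r$ and large $N$, the composition of the urn is close to a maximal lottery in most rounds. They bound the required number of balls only for profiles with a Condorcet winner.

Mutations play two roles in this process. They damp oscillations around the maximal lottery, leaving fluctuations of order $(rN)^{-1/2}$, and they cause a bias of order $r$. Balancing the two gives an error of order $N^{-1/3}$, which is worse than the sampling error $N^{-1/2}$ of $N$ independent balls. One might hope to close the gap by drawing more balls, using better mutations, or asking the voter for her entire ranking.

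We show that for an odd number of alternatives, none of these changes improves the exponent. The lower bound covers arbitrary randomized relabeling rules with bounded sample size. They may depend on $N$ and need not treat the alternatives symmetrically. The obstacle is that each update depends on a single voter. Two pairwise comparisons by two independent voters achieve the rate $N^{-1/2}$ whenever the maximal lottery is unique.

For an even number of alternatives, the answer is different. A unique maximal lottery then leaves some alternative unused, and a few balls with that label can carry one voter's answer into the next round. We construct a rule that exploits this without knowing in advance which alternative is unused. Hence, the exponent of Brandl and Brandt's process can be improved by a one-voter rule if and only if the number of alternatives is even.

Section 2 introduces the model, and Section 3 states the results with a sketch of the lower bound. Section 4 gives the construction for an unused alternative. Section 5 discusses related work. The remaining proofs are in the Appendix.

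## 2 The Model

Let $[d]$ be the set of alternatives, $\Delta$ the set of lotteries, and $u$ the uniform lottery. We write $|\cdot|$ for the $L^1$-norm, $\|\cdot\|$ for the Euclidean norm, and $E=\{y\in\mathbb R^d:\sum_i y_i=0\}$.

### 2.1 Maximal Lotteries

A *profile* $R$ assigns to each strict ranking of $[d]$ the fraction of voters who hold it. Its skew-comparison matrix is
$$A(i,j)=R(i\succ j)-R(j\succ i).$$
A lottery $p$ is *maximal* if $Ap\le0$. We call $R$ *regular* if it has exactly one maximal lottery, denoted by $p_R$. Every profile of an odd number of voters is regular (Laffond et al., 1997).

### 2.2 Urn Rules

The states of the urn are the points of $\Delta^{(N)}=\{x\in\Delta:Nx\in\mathbb Z^d\}$. One round of a *$(k,v)$-rule* $Q$ consists of three steps.

1. Draw $k$ balls uniformly without replacement.
2. Draw $v$ voters independently from $R$ and observe their rankings.
3. Relabel the drawn balls according to a distribution that depends only on their labels and the observed rankings, and return them.

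The distributions in the third step may depend on $N$ in any way. A rule is *neutral* if it is invariant under renaming the alternatives. Drawing with replacement is a special case, since the rule can decide at random which draws coincide.

**Example 1 (The pairwise rule).** The process of Brandl and Brandt is a neutral $(2,1)$-rule. In state $x$, it changes a label $j$ into $i\ne j$ with probability
$$(1-r)x_ix_j(1+A(i,j))+\tfrac rd\,x_j .$$

**Example 2 (The knockout rule).** Draw four balls with replacement. One voter compares the first two, and a second voter compares the winner with the third. The fourth ball receives the label of the final winner, except that with probability $r=3d/N$ it receives a uniformly random label. This neutral $(4,2)$-rule is a fixed-size version of the growing urn of Laslier and Laslier (2017).

### 2.3 Accuracy

A rule and a profile define a Markov chain $(X_t)$ on $\Delta^{(N)}$. For regular $R$, let
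$$\operatorname{err}(Q,R)=\max_\pi\ \mathbb E_\pi|X-p_R|,$$
where $\pi$ ranges over the stationary distributions. This is the long-run average of $\mathbb E|X_t-p_R|$ from the worst initial state.

We call $Q$ *$(\delta,\tau)$-accurate* at $R$ if $\pi(|X-p_R|\le\delta)\ge1-\tau$ for every stationary $\pi$. This is the guarantee in Theorem 1 of Brandl and Brandt. It implies $\operatorname{err}(Q,R)\le\delta+2\tau$.

## 3 The Results

Our main result can be summarized as follows.

> *If the number of alternatives is odd, an urn that is updated by one voter at a time needs on the order of $\delta^{-3}$ balls to stay within average distance $\delta$ of the maximal lottery.*

**Theorem 1.** *Let $d\ge3$ be odd and $k,v\ge1$. There are a finite set $\mathcal D$ of regular profiles, $c>0$, and $N_0$ such that every $(k,v)$-rule $Q$ on $N\ge N_0$ balls satisfies*
$$\max_{R\in\mathcal D}\operatorname{err}(Q,R)\ \ge\ \begin{cases}cN^{-1/3}&\text{if }v=1,\\ cN^{-1/2}&\text{if }v\ge2.\end{cases}$$

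The proof compares the contraction that a rule needs with the contraction that it can have. Let $f$ be the expected change in the numbers of balls, viewed as a vector field on $\Delta$. An entropy argument shows that, after normalizing the speed of the rule, error $\delta$ around $p$ requires
$$-\operatorname{div}f(p)\ge \frac{c}{N\delta^2}-C\delta .$$

Now reverse every voter's ranking. A maximal lottery with full support remains maximal. With one voter per round, $f$ is linear in the profile. For the profiles in $\mathcal D$, the average of $f$ over a profile and its reversal is always the same polynomial field $g$. This field nearly vanishes at all of their maximal lotteries, so interpolation gives $\operatorname{div}g=O(\delta)$. The two estimates together imply $N\delta^3\ge c$.

Both bounds in Theorem 1 are attained.

**Theorem 2.** *For every $d$ and every regular profile $R$, there is $C_R$ such that for all large $N$:*

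*(i) The pairwise rule with $r=N^{-1/3}$ has error at most $C_RN^{-1/3}$.*

*(ii) The knockout rule has error at most $C_RN^{-1/2}$. Moreover, from every initial state, $\mathbb E|X_t-p_R|\le C_R\sqrt{(\log N)/N}$ for all $t\ge C_RN\log^2N$.*

The maximal lotteries of the profiles in $\mathcal D$ have full support. On all other regular profiles, the cube-root barrier can be broken.

**Theorem 3.** *For every $d\ge2$, there is $k$ and, for every large $N$, a $(k,1)$-rule $Q_N$ with the following property. For every regular profile $R$ such that $p_R$ does not have full support, there is $C_R$ with $\operatorname{err}(Q_N,R)\le C_RN^{-1/2}$ for all these $N$.*

**Corollary 1.** *Let $d\ge3$. There are $k$ and a sequence of $(k,1)$-rules whose error is $o(N^{-1/3})$ at every regular profile if and only if $d$ is even.*

*Proof.* For odd $d$, apply Theorem 1 and the finiteness of $\mathcal D$. For even $d$, we use the parity argument of Kaplansky (1945). If a maximal lottery $p$ has full support, then $p^\top Ap=0$ forces $Ap=0$. Skew-symmetric matrices have even rank, so the kernel of $A$ has dimension at least two and contains a nonzero $y\in E$. Then $p+\varepsilon y$ is also maximal for small $\varepsilon$. Hence, Theorem 3 covers all regular profiles. ∎

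A large average distance could in principle be caused by rare excursions. For neutral rules, we rule this out and also bound the number of rounds.

**Theorem 4.** *Let $d\ge3$ be odd, $k\ge1$, and $\mathcal D$ as in Theorem 1. There are $c,\delta_0,\tau_0>0$ and $N_0$ such that the following holds for $0<\delta\le\delta_0$ and $0<\tau\le\tau_0$. If a neutral $(k,1)$-rule on $N\ge N_0$ balls is $(\delta,\tau)$-accurate at all profiles in $\mathcal D$, then*
$$N\ge c\,\delta^{-3}\log\tfrac1\tau .$$
*Moreover, for some $R\in\mathcal D$ and every initial state at distance at least $2d\delta$ from $p_R$,*
$$\mathbb P(|X_t-p_R|\le\delta)\le\tfrac12\quad\text{for all }t\le c\,\delta^{-4}\log\tfrac1\tau .$$

**Remark 1 (The value of a second voter).** For fixed $\tau$ and $R$, Theorem 2(ii) and Markov's inequality show that the knockout rule is $\delta$-close with probability $1-\tau$ after $O(\delta^{-2}\log^3\frac1\delta)$ rounds. Compared with Theorem 4, doubling the number of voters per round reduces the total number of queries to roughly its square root.

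**Remark 2 (Temporal averages).** The lower bounds concern the composition of the urn in individual rounds. They do not apply to its temporal average, in which oscillations can cancel.

## 4 The Case of an Unused Alternative

We prove Theorem 3 by simulating the following *hybrid chain* on a virtual urn with $N'$ balls. Let $B$ be the set of states in which some label is absent. In $B$, the chain follows the knockout rule. Outside $B$, it follows the knockout rule with the second comparison omitted, so that one voter suffices.

**Lemma 1.** *Let $R$ be regular and suppose that $p_R$ does not have full support. Then the stationary distribution $\mu$ of the hybrid chain satisfies*
$$\mathbb E_\mu\big[\,|X-p_R|\ \big|\ X\in B\,\big]\le C_R/\sqrt{N'}.$$

The proof is in Appendix D. Set $K=d!+1$, $N'=N-dK$, and $k=2dK+4$, and number the rankings $1,\dots,K-1$. The parameters $\alpha,T,\varepsilon,T'$ below depend on $N$ and $d$ but not on $R$.

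**Stopping the hybrid chain.** At each visit to $B$, stop with probability $\alpha$. The successive visits to $B$ form a Markov chain with stationary distribution $\mu(\cdot\mid B)$. Mutations alone make this chain irreducible and aperiodic, and their probabilities do not depend on $R$. It therefore converges uniformly in $R$ and the initial state. Since we stop it at an independent geometric time, we can choose $\alpha>0$ so that the law of the stopping state is always within $1/N$ of $\mu(\cdot\mid B)$ in total variation.

**An informed rule.** Write $n$ for the vector of ball counts in the real urn. Call $n$ *frozen* if some coordinate is zero, and *clean* if all coordinates are at least $K$. A clean state represents the virtual counts $m=n-K\mathbf 1$.

The *view* of $n$ is $\nu(n)=(\min\{n_i,2K\})_{i\in[d]}$. Suppose for now that a rule is handed $\nu_i(n)$ balls of each label $i$, four random balls from the rest of the urn, and one voter's ranking. It acts as follows.

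* (a) If $n$ is frozen, it does nothing.
* (b) If $n$ is clean and $m\notin B$, it performs a step of the hybrid chain.
* (c) If $n$ is clean and $m\in B$, let $i$ be the first label with $n_i=K$ and $j$ the first label with $n_j>K$. With probability $\alpha$, it changes all $K$ labels $i$ into $j$, which freezes the urn. Otherwise, it changes $\ell$ labels $i$ into $j$, where $\ell$ is the number of the voter's ranking.
* (d) If $n$ is a possible unfrozen outcome of (c), it undoes that change. It then performs a step of the hybrid chain, using ranking $\ell$ as the first voter and the current voter as the second.
* (e) Otherwise, it moves one ball from the first label with count above $K$ to the first label with count below $K$.

The view determines which case applies, because $K+\ell<2K$. In case (d), it also determines the change to be undone: $i$ is the only label with $n_i<K$, we have $\ell=K-n_i$, and $j$ is the first label with $n_j>K$.

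The hybrid steps can be carried out exactly. After undoing (c) if necessary, the rule sets aside $K$ of the balls in its view for each label. The other balls in the view and all balls outside it form the virtual urn. The rule selects four of these $N'$ balls independently and uniformly, and uses its four extra balls for the distinct selections outside the view.

From an unfrozen state, cases (d) and (e) lead to a clean state within a bounded number of steps. From then on, the rule simulates the stopped hybrid chain. By Lemma 1, the urn freezes at expected distance at most $C_RN^{-1/2}$ from $p_R$. A fixed sequence of mutations leads from any virtual state to $B$. Hence, there is $T$ such that freezing takes more than $T$ steps with probability at most $1/N$, for all profiles and unfrozen initial states.

**Guessing the view.** We now define a $(k,1)$-rule $Q^0$. It puts its sample in random order and makes at most one guess. Each view $\nu$ of an unfrozen state is guessed with probability $(2K)^{-d}\varepsilon^{2dK-|\nu|}$. If the first $|\nu|$ balls have composition $\nu$, the round is *active*, and $Q^0$ acts as the informed rule would on these balls and the next four. Otherwise, it does nothing.

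In a frozen state, no round is active. In any other state $n$, the correct guess passes the test with probability at least $N^{-k}$. A wrong guess $\nu$ can pass only if $\nu\le\nu(n)$, in which case $|\nu|<|\nu(n)|$. Thus, an active round uses a wrong guess with conditional probability at most $(2K)^dN^k\varepsilon$. Choose $\varepsilon$ so that this is at most $1/(NT)$.

Until the first wrong guess passes, the active rounds follow the informed rule exactly. In unfrozen states, the probability of an active round is bounded below independently of $R$. Consequently, there is $T'$ such that, from every unfrozen state,
$$\mathbb E|X_t-p_R|\le C_RN^{-1/2}+6/N\qquad\text{for all }t\ge T'. \tag{1}$$
The last term accounts for three events of probability at most $1/N$ each: slow freezing, a wrong guess, and too few active rounds.

**Restarting.** With probability $\beta=1/(NT')$, the rule $Q_N$ gives $d$ drawn balls the labels $1,\dots,d$. Otherwise, it applies $Q^0$. If $M$ and $P_0$ are the transition matrices of these two operations, every stationary distribution satisfies
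$$\pi=\sum_{t\ge0}\beta(1-\beta)^t\,\pi MP_0^t .$$
The distribution $\pi M$ is supported on unfrozen states, and the terms with $t<T'$ have total weight at most $1/N$. Theorem 3 now follows from (1). ∎

The rule $Q_N$ uses large samples and is extremely slow. Its purpose is to show that Theorem 1 fails for even $d$.

## 5 Discussion

### 5.1 Equilibrium Learning

Hart and Mas-Colell (2003) showed that uncoupled dynamics cannot guarantee convergence to Nash equilibrium in general games. Abdelraouf et al. (2026) prove limits on local stabilization for a class of higher-order replicator dynamics. These results are qualitative and concern deterministic dynamics.

Fiegel et al. (2025) prove an $\Omega(t^{-1/3})$ lower bound on the expected last-iterate error in zero-sum games with bandit feedback. Their bound is information-theoretic and relies on the opponent's actions being hidden. Faster rates are possible when these actions are observed (Hait et al., 2026). In our model, the observed rankings reveal the entire matrix at rate $t^{-1/2}$. The loss in Theorems 1 and 4 is caused by the way the urn processes this information.

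### 5.2 Urns and Population Processes

**Brandl and Brandt (2024)** prove convergence of the pairwise rule using the relative entropy with respect to the rest point of its mean dynamics. Theorem 2(i) is a quantitative version of their argument, included to show that Theorem 1 is tight.

**Laslier and Laslier (2017)** compare two growing urns governed by a fixed tournament. Reinforcing the winner of a pair need not converge, whereas reinforcing the winner of a triple does. Grilli et al. (2017) find a similar stabilizing effect of triples in an ecological model. The knockout comparison, the inequality behind (8) below, and the use of harmonic numbers as a potential all come from Laslier and Laslier. Theorem 1 shows that with heterogeneous voters and odd $d$, the third ball improves the exponent only if it comes with a second voter.

Two further ingredients have precedents. The identity in Appendix B is a form of the entropy balance for Markov chains (Schnakenberg, 1976). Information-theoretic arguments have also been used to bound fluctuations in reaction networks (Lestas et al., 2010; Anderson, 2026). Testing for the absence of a species by waiting, as in Section 4, is familiar from population protocols and chemical computation (Angluin et al., 2006; Soloveichik et al., 2008).

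| Alternatives | Voters per round | Lower bound for all rules | Upper bound |
|---|---|---|---|
| odd, $d\ge3$ | one | $N^{-1/3}$ (Theorem 1) | $N^{-1/3}$ (Theorem 2) |
| odd, $d\ge3$ | two or more | $N^{-1/2}$ (Theorem 1) | $N^{-1/2}$ (Theorem 2) |
| even | one | not determined | $N^{-1/2}$ (Theorem 3) |

*Table 1: Order of the error on regular profiles, for bounded numbers of balls and voters per round.*

Table 1 summarizes the rates. We do not know the optimal exponent for even $d\ge4$, or whether Theorem 4 holds without neutrality.

## APPENDIX: Proofs

Appendix A constructs the profiles in $\mathcal D$ and records what all rules have in common. Appendix B proves Theorem 1, and Appendix C proves Theorem 4. In these three parts, $d\ge3$ is odd, $N\ge8dk$, and all constants depend only on $d$, $k$, and $v$. Appendix D proves Theorem 2 and Lemma 1. The positive constants $c$ and $C$ may change from line to line.

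## A Profiles and Vector Fields

Let $S$ be the skew-symmetric matrix with $(Sy)_i=y_{i+1}-y_{i-1}$, where indices are taken modulo $d$. Since $d$ is odd, its kernel consists of the constant vectors. For $p\in\Delta$, let
$$A_p(i,j)=S(i,j)+(Sp)_j-(Sp)_i .$$
In the manner of McGarvey (1953), define profiles $R_p^+$ and $R_p^-$ that give the ranking $a_1\succ\dots\succ a_d$ the weight
$$\frac1{d!}\Big(1\pm\frac{A_p(a_1,a_2)+A_p(a_{d-1},a_d)}{12}\Big).$$
The weights sum to 1 by skew-symmetry and lie between $\frac1{2\,d!}$ and $\frac3{2\,d!}$. The two profiles are affine in $p$ and are reversals of each other. Their average is the uniform profile $U$.

**Lemma 2.** *If $p$ has full support, it is the unique maximal lottery of both $R_p^+$ and $R_p^-$.*

*Proof.* Swapping the top two alternatives negates $A_p(a_1,a_2)$ and changes no other comparison. So this term contributes to the margin of $i$ over $j$ only through the $2(d-2)!$ rankings with $\{a_1,a_2\}=\{i,j\}$. The same holds for the bottom two alternatives. Thus, the skew-comparison matrix of $R_p^\pm$ is $\pm A_p/(3d(d-1))$.

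For $q\in\Delta$, we have $A_pq=S(q-p)+(q^\top Sp)\mathbf 1$. In particular, $A_pp=0$, so $p$ is maximal. If $q$ is maximal, then $p^\top A_pq=0$ and $p>0$ force $A_pq=0$. Summing the coordinates gives $q^\top Sp=0$. Hence, $S(q-p)=0$ and $q=p$. ∎

Choose a finite grid $\mathcal P\ni u$ of rational lotteries with entries at least $1/(2d)$, such that no nonzero polynomial function on $\Delta$ of degree at most $k+1$ vanishes on $\mathcal P$. By equivalence of norms, every polynomial $F$ of degree at most $k+1$ satisfies
$$\|DF(u)\|\le C\max_{p\in\mathcal P}|F(p)|, \tag{2}$$
where derivatives are taken along $E$. Let $\mathcal D=\{R_p^\pm:p\in\mathcal P\}$.

Fix a $(k,v)$-rule. Let $\kappa_R(s,z)$ be the probability that, under profile $R$, a sample with count vector $s$ is changed to $s+z$. Throughout, $z$ ranges over the integer vectors in $E$ with $2\le|z|\le2k$. The urn moves from $x$ to $x+z/N$ with probability
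$$\lambda_z(x)=\sum_s h_s(x)\,\kappa_R(s,z),\qquad h_s(x)=\prod_i\binom{Nx_i}{s_i}\Big/\binom Nk .$$
Each $h_s$ is a polynomial of degree $k$ with coefficients bounded independently of $N$. It is at least $c$ when all $x_i\ge1/(4d)$.

Let $w=\max_{s,z}\kappa_U(s,z)\le1$, and let $z^*$ be a jump attaining the maximum. For $R\in\mathcal D$, we have $2^{-v}\kappa_U\le\kappa_R\le2^v\kappa_U$. If $w=0$, the urn never moves, and its error is at least 1 from a suitable vertex. So assume $w>0$. For every $R\in\mathcal D$, we obtain two properties.

* **(P1)** All $\lambda_z$ and their first two derivatives are bounded by $Cw$ on $\Delta$.
* **(P2)** $\lambda_{z^*}(x)\ge cw$ whenever $|x-p_R|\le1/(4d)$.

The *drift* is $f_R(x)=\sum_z\lambda_z(x)z$. Its divergence, the trace of $Df_R$ on $E$, equals $\sum_z\partial_z\lambda_z$. If $v=1$, then $f_R$ is linear in $R$.

## B The Lower Bound for Arbitrary Rules

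The next lemma shows that concentration requires contraction.

**Lemma 3.** *There is $\delta_1>0$ such that the following holds. Let $R\in\mathcal D$ and $p=p_R$. If $\pi$ is stationary, $1/N\le\delta\le\delta_1$, and $\mathbb E_\pi|X-p|\le\delta$, then*
$$-\operatorname{div}f_R(p)\ \ge\ w\Big(\frac c{N\delta^2}-C\delta\Big).$$

*Proof.* Let $P$ be the transition matrix. By stationarity, $\pi(y)>0$ whenever $\pi(x)P(x,y)>0$, and
$$\sum_{x,y}\pi(x)P(x,y)\log\frac{\pi(x)}{\pi(y)}=0 .$$
Terms with $\pi(x)P(x,y)=0$ are read as zero. Using $(\sqrt a-\sqrt b)^2\le a\log(a/b)-a+b$, we get
$$\sum_{x,y}P(x,y)\big(\sqrt{\pi(x)}-\sqrt{\pi(y)}\big)^2\ \le\ \sum_y\pi(y)\Big(\sum_xP(x,y)-1\Big). \tag{3}$$

We first bound the right-hand side. We have
$$\sum_xP(x,y)-1=\sum_{z:\ y-z/N\in\Delta}\lambda_z(y-z/N)-\sum_z\lambda_z(y).$$
If $|y-p|\le1/(4d)$, every $z$ appears in the first sum. Taylor's theorem and (P1) then give
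$$\sum_xP(x,y)-1\le\frac1N\Big(-\operatorname{div}f_R(p)+Cw|y-p|+\frac{Cw}N\Big). \tag{4}$$
For all other $y$, dropping the unmatched negative terms bounds the left-hand side by $Cw/N$. Since $|\operatorname{div}f_R(p)|\le Cw$, inequality (4) holds for these $y$ as well after increasing $C$. Hence, the right-hand side of (3) is at most $(-\operatorname{div}f_R(p)+Cw\delta)/N$.

For the left-hand side, let $G=\{x\in\Delta^{(N)}:|x-p|\le4\delta\}$ and $L=\lfloor4\delta N\rfloor+1\le5\delta N$. Markov's inequality gives $\pi(G)\ge3/4$. The translate $G+Lz^*/N$ is disjoint from $G$ and so has probability at most $1/4$. For small $\delta_1$, all translates $G+lz^*/N$ with $0\le l\le L$ lie within distance $1/(4d)$ of $p$. Applying the triangle inequality in $\ell^2(G)$ along these translates yields
$$\frac{\sqrt3-1}2\le L\bigg(\sum_{|x-p|\le1/(4d)}\Big(\sqrt{\pi(x)}-\sqrt{\pi(x+z^*/N)}\Big)^2\bigg)^{1/2}.$$
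By (P2), the left-hand side of (3) is at least $cw/(N\delta)^2$. Combining the two bounds proves the lemma. ∎

*Proof of Theorem 1.* Let $\delta$ be the larger of $1/N$ and $\max_{R\in\mathcal D}\operatorname{err}(Q,R)$. For large $N$, it suffices to prove the bounds for $\delta$, and we may assume $\delta\le\delta_1$. Lemma 3 and (P1) give $c/(N\delta^2)\le C$. This is the bound for arbitrary $v$.

Now let $v=1$. Every stationary distribution satisfies $\mathbb E_\pi f_R(X)=0$. By (P1), it follows that $|f_R(p_R)|\le Cw\delta$ for all $R\in\mathcal D$. Linearity gives
$$f_{R_p^+}+f_{R_p^-}=2f_U .$$
Evaluating at $p$ shows that $|f_U(p)|\le Cw\delta$ for all $p\in\mathcal P$. By (2), $|\operatorname{div}f_U(u)|\le Cw\delta$. Adding the conclusions of Lemma 3 for $R_u^+$ and $R_u^-$, we obtain
$$2w\Big(\frac c{N\delta^2}-C\delta\Big)\le-2\operatorname{div}f_U(u)\le Cw\delta .$$
Hence, $N\delta^3\ge c$. ∎

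## C The Lower Bound for Neutral Rules

*Proof of Theorem 4.* Assume first that $\delta\ge C_1/N$, where $C_1\ge2k$ is chosen below. Let $\eta=\delta+1/(N\delta)$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,2]$ and 0 on $[4,\infty)$. Write
$$\mathcal L\varphi(x)=\sum_z\lambda_z(x)\big(\varphi(x+z/N)-\varphi(x)\big),$$
so that $\mathbb E_\pi\mathcal L\varphi=0$ for every stationary $\pi$.

*Step 1: The drift is small at maximal lotteries.* Let $R\in\mathcal D$, $p=p_R$, and $\varphi(x)=(x-p)\chi(\|x-p\|^2/\delta^2)$. The derivative $D\varphi$ is bounded, is the identity for $|x-p|\le\delta$, and vanishes for $\|x-p\|\ge2\delta$. The second derivatives are $O(1/\delta)$. Thus, by (P1),
$$0=N\,\mathbb E_\pi\mathcal L\varphi=(\mathbb E_\pi D\varphi)f_R(p)+O(w\eta).$$
By accuracy, $\mathbb E_\pi D\varphi$ is within $C\tau$ of the identity. For small $\tau_0$, we conclude that $|f_R(p)|\le Cw\eta$.

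*Step 2: Near $u$, the drift is almost a rotation.* The map $F(p)=f_{R_p^+}(p)$ is a polynomial of degree at most $k+1$. Step 1 and (2) give $\|DF(u)\|\le Cw\eta$. From now on, consider the profile $R_u^+$ and write $f$ for its drift. For $y\in E$, the chain rule gives
$$DF(u)y=Df(u)y+W(Sy).$$
Here, $W(\xi)$ is the drift at $u$, extended linearly to signed profiles, of the weights
$$\frac{\xi_{a_2}-\xi_{a_1}+\xi_{a_d}-\xi_{a_{d-1}}}{12\,d!}.$$
By neutrality, the linear map $W$ commutes with all coordinate permutations. It is therefore a multiple of the identity on $E$, and $\langle y,W(Sy)\rangle=0$.

The profile $R_u^+$ is invariant under cyclic shifts of the alternatives. So $f(u)\in E$ has equal coordinates and is zero. Taylor's theorem now yields
$$|\langle y,f(u+y)\rangle|\le Cw\eta\|y\|^2\qquad\text{for }\|y\|\le3\delta. \tag{5}$$

*Step 3: The number of balls.* Let
$$y=x-u,\qquad \rho=\|y\|^2/\delta^2,\qquad \sigma=w/(N\delta)^2,\qquad \Lambda=1+N\delta^3 .$$
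A jump $z$ changes $\rho$ by $a_z+b_z$, where $a_z=2\langle y,z\rangle/(N\delta^2)$ and $b_z=\|z\|^2/(N\delta)^2$. By neutrality, (P2) holds for all coordinate permutations of $z^*$, and these span $E$. Together with (P1) and (5), this gives, for $\rho\le9$,
$$\Big|\sum_z\lambda_za_z\Big|\le C\sigma\Lambda\rho,\qquad c\sigma\rho\le\sum_z\lambda_za_z^2\le C\sigma,\qquad c\sigma\le\sum_z\lambda_zb_z\le C\sigma. \tag{6}$$

Let $\theta=C_2\Lambda$ and $\psi(x)=e^{\theta\rho}\chi(\rho)$. Choose $C_2\ge1$ large in terms of the constants in (6). Then choose $C_1$ large and $\delta_0$ small, so that for $\rho\le9$,
$$\theta(|a_z|+b_z)\le CC_2\big(1/(N\delta)+\delta^2\big)\le1 .$$
We have $e^{a+b}\ge1+a+a^2/4+b/e$ whenever $|a|\le1$ and $b\ge0$. Hence, for $\rho\le1$,
$$\mathcal L\psi\ge\theta e^{\theta\rho}\sigma\,(-C\Lambda\rho+c\theta\rho+c)\ge c\sigma .$$
For $\rho\le9$, a second-order expansion and (6) give
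$$|\mathcal L\psi|\le C\sigma(\Lambda\theta+\theta^2)e^{4\theta}\le C\sigma e^{5\theta}.$$
For $\rho>9$, we have $\mathcal L\psi=0$, since jumps have length at most $\delta$.

As $\pi(\rho\le1)\ge1-\tau$, stationarity implies $c(1-\tau)\le C\tau e^{5\theta}$. For small $\tau_0$, this gives $N\delta^3\ge c\log(1/\tau)$.

If instead $\delta<C_1/N$, the rule is also $(C_1/N,\tau)$-accurate. For $N_0$ large, the bound just proved applies and gives $C_1^3/N^2\ge c$, which is false. So this case does not occur.

*Step 4: The number of rounds.* We now know that $\Lambda\le CN\delta^3$. Expanding as in Step 3 gives $|\mathcal L\chi(\rho)|\le C\sigma\Lambda\le C\delta/N$ in every state. If $|X_0-u|\ge2d\delta$, then $\chi(\rho(X_0))=0$. Therefore,
$$\mathbb P(|X_t-u|\le\delta)\le\mathbb E\,\chi(\rho(X_t))\le Ct\delta/N .$$
The second claim follows from the bound on $N$. ∎

## D The Upper Bounds

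Fix a regular profile with matrix $A$ and maximal lottery $p$, and let $I$ be the support of $p$. Constants may now depend on the profile, and $N$ is large. We write $n_i=Nx_i$ and $H(l)=\sum_{j=1}^l1/j$.

**Lemma 4.** *For all $x\in\Delta$,*
$$\sum_{j\notin I}x_j\le C\,p^\top Ax\qquad\text{and}\qquad|x-p|\le C\Big(p^\top Ax+\sum_{i\in I}|(Ax)_i|\Big).$$
*In particular, $|x-p|^2\le C\,\Gamma(x)$, where $\Gamma(x)=p^\top Ax+\frac12\sum_ip_i(Ax)_i^2$.*

*Proof.* Tucker (1956) proved that for every skew-symmetric $A$, there is $q\ge0$ with $Aq\le0$ and $q-Aq>0$. By uniqueness, $q$ is a multiple of $p$. So $(Ap)_j<0$ for $j\notin I$, while $p^\top Ap=0$ gives $(Ap)_i=0$ for $i\in I$. The first claim follows from $p^\top Ax=-x^\top Ap$.

The linear map $y\mapsto\big(((Ay)_i)_{i\in I},(y_j)_{j\notin I}\big)$ is injective on $E$. Otherwise, $p+\varepsilon y$ would be a second maximal lottery for some $y$ in its kernel and small $\varepsilon$. Applying this to $y=x-p$ gives the second claim. The last claim follows by squaring, since $0\le p^\top Ax\le1$. ∎

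*Proof of Theorem 2(i).* The drift of the pairwise rule is
$$f_i(x)=2(1-r)x_i(Ax)_i+r(1/d-x_i).$$
It has a zero $q\in\Delta$ with full support (Brandl and Brandt, 2024), which satisfies
$$2(1-r)(Aq)_i=r-\frac r{dq_i}. \tag{7}$$
Thus, $q_i\ge r/(2d)$ and $(Aq)_i\le r$ for all $i$. Since $0\le p^\top Aq\le r$, we get $|(Aq)_i|\le Cr$ for $i\in I$. By Lemma 4, $|q-p|\le Cr$.

Let $\tilde x_i=x_i+1/N$. The count $n_i$ decreases with probability at most $2x_i$. So $N$ times the expected increment of $H(n_i)$ is at least
$$\frac{f_i(x)-2/N}{\tilde x_i}\ \ge\ 2(1-r)(Ax)_i-r+\Big(\frac rd-\frac4N\Big)\frac1{\tilde x_i}.$$
Multiply by $q_i$, sum over $i$, and take stationary expectations. Using $q^\top Ax=-x^\top Aq$ and (7), we find
$$\mathbb E\sum_i\Big[\frac{X_i}{q_i}+\Big(1-\frac{4d}{rN}\Big)\frac{q_i}{\tilde X_i}\Big]\le2d .$$
For $rN\ge8d$, this implies $\mathbb E\sum_iq_i/\tilde X_i\le4d$, and then
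$$\mathbb E\sum_i\frac{(\tilde X_i-q_i)^2}{\tilde X_iq_i}\le\sum_i\frac1{Nq_i}+\frac{16d^2}{rN}\le\frac{18d^2}{rN}.$$
Hence, $\mathbb E|X-p|\le C(r+(rN)^{-1/2})$. Setting $r=N^{-1/3}$ proves the claim. ∎

*Proof of Theorem 2(ii).* The winner of the first comparison has distribution $x'$, where $x'_i=x_i(1+(Ax)_i)$. The final winner is $i$ with probability $x_i\omega_i$, where
$$\omega_i=\tfrac12(1+(Ax)_i)^2+\tfrac12(1+(Ax')_i)\in[0,3].$$
Since $p^\top Ax'\ge0$,
$$\sum_ip_i\omega_i-1\ge\Gamma(x). \tag{8}$$

The new label is $i$ with probability
$$b_i=(1-r)x_i\omega_i+3/N\ge(1-r)\omega_i(n_i+1)/N,$$
independently of the ball that receives it. So the expected increment of $H(n_i)$ is at least
$$\frac{b_i(1-x_i)}{n_i+1}-\frac{1-b_i}N\ \ge\ \frac{b_i}{n_i+1}-\frac1N\ \ge\ \frac{(1-r)\omega_i-1}N .$$
Let $V(x)=\sum_{i\in I}p_i\big(\log(Np_i)+\gamma-H(n_i)\big)$, where $\gamma$ is Euler's constant. Then
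$$N\,\mathbb E[V(X_{t+1})-V(X_t)\mid X_t=x]\le r-(1-r)\Big(\sum_ip_i\omega_i-1\Big). \tag{9}$$
In the stationary distribution, (8) and (9) give $\mathbb E\,\Gamma\le r/(1-r)\le C/N$. Lemma 4 yields the first claim.

For the second claim, we use $\log l+\gamma\le H(l)\le\log(l+1)+\gamma$. If $x_i\ge p_i/2$ for all $i\in I$, then
$$V(x)\le\sum_{i\in I}p_i\log\frac{p_i}{x_i}\le\sum_{i\in I}\frac{(p_i-x_i)^2}{x_i}+\sum_{j\notin I}x_j\le C\,\Gamma(x).$$
Otherwise, $\Gamma(x)\ge c$. As $V\le1+\log N$ always holds, we have $V\le C\,\Gamma\log N$ everywhere. By (8) and (9),
$$\mathbb EV(X_{t+1})\le\Big(1-\frac c{N\log N}\Big)\mathbb EV(X_t)+\frac C{N^2}.$$
Hence, $\mathbb EV(X_t)\le C(\log N)/N$ for $t\ge CN\log^2N$.

Finally, let $\hat x_i=(n_i+1)/(N+d)$, so that $|\hat x-x|\le2d/N$. The upper bound on $H$ and Pinsker's inequality give $V(x)\ge\frac12|\hat x-p|^2-d/N$. The second claim follows. ∎

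*Proof of Lemma 1.* Write $N$ for $N'$. Since distances are at most 2, it suffices to consider large $N$. The derivation of (9) uses only $\omega_i\in[0,3]$. It therefore applies to the hybrid chain, where $\omega_i=1+(Ax)_i$ outside $B$. Stationarity gives
$$\mathbb E_\mu\big[\Gamma(X)\mathbf 1_B+p^\top AX\,\mathbf 1_{B^c}\big]\le C/N .$$
By Lemma 4, $\mathbb E_\mu[|X-p|^2\mathbf 1_B]\le C/N$. It remains to show that $\mu(B)\ge c$.

Fix $j\notin I$. The last display and Lemma 4 give $\mathbb E_\mu n_j\le C_3$ for some constant $C_3$, so that $\mu(n_j\le2C_3)\ge1/2$. Let $1\le l\le2C_3$. From $n_j=l-1$, the count increases with probability at most $b_j\le3l/N$. From $n_j=l$, it decreases with probability $(l/N)(1-b_j)\ge l/(2N)$. The stationary flows between $\{n_j<l\}$ and $\{n_j\ge l\}$ are equal, so
$$\mu(n_j=l)\le6\,\mu(n_j=l-1).$$
Iterating and summing over $l\le2C_3$ gives $\mu(B)\ge\mu(n_j=0)\ge c$. Thus, $\mathbb E_\mu[|X-p|^2\mid B]\le C/N$, and Jensen's inequality completes the proof. ∎
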